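# Pathological Sampling Periods for Consensus of Multiagent Systems with Switching Topologies and Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sampling periods $h$ a stochastic approximation consensus protocol fails when the topology switches in continuous time, independently of the sampler. The topology is deterministic and jointly contains a spanning tree on every window of length $T$. The step sizes are square summable but not summable, and the noises are martingale differences with a bounded moment of order above two. A period is called pathological if almost sure strong consensus can fail from some starting instant. For nonincreasing step sizes, $m$ directed links and dwell time $\tau$, the pathological periods form a discrete set with $\sum h^{-2}\le 18\,mT/\tau^3$. This is optimal up to an absolute constant when $T\ge8\tau$. Without a dwell time, and with joint connectivity in the integral sense, they have measure zero for balanced topologies. For each step size sequence, however, there is an unbalanced three-agent topology of this kind for which every sampling period is pathological.

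## 1. Introduction

Agents with a time-varying network can agree even if the network is disconnected at every instant. For continuous-time protocols it suffices that the links of each time window of fixed length jointly contain a spanning tree. This holds under a dwell time condition [1, 2], and also when each link of the tree is merely present for a fixed total time in the window [3].

With noisy measurements, a decreasing step size is commonly used [4]. Li and Zhang [5] combined it with sampled-data control. Tang, Huang, and Shao [6] proved almost sure strong consensus for every sampling period, under switching among balanced digraphs that each contain a spanning tree, and asked for weaker conditions on the topology. In discrete time, much weaker conditions are known. They include jointly connected balanced graphs [7], unbalanced graphs with ergodic backward products [8], and connectivity windows of growing length [9]. Sampled-data protocols over switching or random networks are treated in [10, 11].

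The discrete-time conditions concern the graphs *at the sampling instants*. Links, however, come and go for physical reasons that do not depend on the sampler. If the sampling period is below the dwell time, every graph is seen and those results apply. For a longer period, the sampler may miss an essential link forever. It is therefore natural to ask how much of the period independence in [6] survives under joint connectivity. For time-invariant linear systems, sampling destroys controllability only for a discrete set of periods, which are determined by the eigenvalues [12]. An aperiodic switching signal has no such finite description, and to our knowledge the question has not been studied.

We answer it in three cases, under the step size and noise assumptions of Section 2.

1. With a dwell time and nonincreasing step sizes, every bounded interval contains only finitely many pathological periods, for arbitrary digraphs (Theorem 7). Our bound on $\sum h^{-2}$ has the optimal order in the number of links, the window length and the dwell time (Theorem 8).
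2. With balanced graphs and no dwell time, the pathological periods lie in a countable union of closed null sets, and every such union can be pathological (Theorem 10).
3. With neither assumption, all periods can be pathological, although the unsampled system converges (Theorem 11). The topology in this example depends on the step size sequence.

The first result combines Bessel's inequality with Selberg's diagonalization of sieve weights [13]. Related second moment arguments appear in work on dense dilations [14] and on neighborhoods of arithmetic progressions [15]. The second result uses the infinite flow principle [16, 17] and an averaging argument of the type in [18]. The third realizes a disagreement mechanism like that of Moreau [19] along all progressions $\{kh\}$ at once. It does so by simultaneous approximation of logarithms, a device familiar from Dirichlet series and from counterexamples on $\sum f(kx)$ [20].

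We write $\operatorname{diam}x=\max_i x_i-\min_i x_i$ for a vector $x$, and $\mathbf 1$ for the vector of ones. For a set $E$, $|E|$ is its Lebesgue measure, $\#E$ its cardinality and $1_E$ its indicator. The Riemann zeta function is $\zeta$.

## 2. Problem Formulation

### 2.1. Graph Theory

The agents are the nodes $1,\dots,n$ of a weighted digraph, with $n\ge2$. A link $(j,i)$ of weight $a_{ij}>0$ lets agent $i$ measure agent $j$; absent links have weight zero. The Laplacian $L$ is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. The digraph is balanced if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$. A set of links contains a spanning tree if some node, the root, reaches every other node along these links.

A *topology* is a deterministic, right-continuous map $t\mapsto\mathcal G(t)$ from $[0,\infty)$ to a finite set of weighted digraphs, with finitely many switches in each bounded interval. We write $a_{ij}(t)$ and $L(t)$ for its weights and Laplacian. Let $m$ be the number of links that ever appear, and let $\chi_e(t)\in\{0,1\}$ indicate the presence of link $e$. Let $a_{\min}$ be the least positive weight and $d_{\max}$ the largest value of $\sum_j a_{ij}(t)$.

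### 2.2. Consensus Protocols

The agents obey $\dot x_i=u_i$ and use the protocol of [5, 6] with sampling period $h>0$:

$$u_i(t)=a(k)\sum_j a_{ij}(kh)\big(x_j(kh)+w_{ij}(kh)-x_i(kh)\big),\qquad t\in[kh,(k+1)h). \tag{1}$$

With $v_i(k)=\sum_j a_{ij}(kh)w_{ij}(kh)$, this gives

$$x((k+1)h)=A_kx(kh)+ha(k)v(k),\qquad A_k=I-ha(k)L(kh). \tag{2}$$

Between samples, $x(t)$ is the linear interpolation. Put $\Phi(k,l)=A_{k-1}\cdots A_l$. Our assumptions are as follows.

**(A1)** $a(k)>0$, $\sum_k a(k)=\infty$ and $\sum_k a(k)^2<\infty$.

**(A2)** The vectors $w(kh)=(w_{ij}(kh))_{i,j}$ form a martingale difference sequence, and $\sup_kE\|w(kh)\|^p<\infty$ for some $p>2$.

**(A3)** There are $T\ge\tau>0$ such that, for each $t\ge0$, the links with $\int_t^{t+T}\chi_e\ge\tau$ contain a spanning tree.

**(A3′)** There are $T\ge\tau>0$ such that, for each $t\ge0$, the links that are present throughout some open subinterval of $[t,t+T]$ of length $\tau$ contain a spanning tree.

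**(A4)** $\mathcal G(t)$ is balanced for all $t$.

Assumption (A2) is slightly stronger than the second moment condition in [6], and it covers Gaussian noises. Assumption (A3′) implies (A3) and is our dwell time condition. It holds with $T=T_0+2\tau$ if switches are at least $\tau$ apart and the union graph over each interval of length $T_0$ has a spanning tree.

**Definition 1.** The agents reach *almost sure strong consensus* [4] if all $x_i(t)$ converge almost surely to one finite random variable. A period $h$ is *regular* if this happens for every starting instant $lh$, every initial state and every noise satisfying (A2). Otherwise it is *pathological*. The set of pathological periods is denoted by $\mathcal H$.

**Remark 2.** Allowing every starting instant excludes accidental agreement caused by singular matrices $A_k$. For all but countably many $h$, no $A_k$ is singular, and then the starting instant $0$ gives the same notion.

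Under (A1), for each $h$ there is $k_1$ such that $ha(k)d_{\max}\le1/2$ for $k\ge k_1$. The matrices $A_k$, $k\ge k_1$, are then stochastic. The next lemma removes the noise from the problem. See [8] for the mean square version; the bisection step follows [21].

**Lemma 3.** *Under (A1), $h$ is regular if and only if $\operatorname{diam}\Phi(k,l)x\to0$ as $k\to\infty$ for all $l\ge k_1$ and all $x$.*

*Proof.* Necessity follows by taking zero noise. For sufficiency, let $l\ge k_1$ be no smaller than the starting index, and put

$$Z(l,k)=\sum_{i=l}^{k-1}ha(i)\Phi(k,i+1)v(i),\qquad \sigma(l,k)^2=\sum_{i=l}^{k-1}a(i)^2 .$$

The matrices are deterministic and stochastic. By the inequalities of Burkholder [22, Theorem 2.10] and Minkowski, the $L^p$ norm of $\|Z(l,k)\|_\infty$ is at most $C\sigma(l,k)$, with $C$ independent of $l$ and $k$.

Let $Y(l,K)=\max_{l\le k\le K}\|Z(l,k)\|_\infty$. For $K>l$, choose $i\in[l,K)$ such that both $\sigma(l,i)^2$ and $\sigma(i+1,K)^2$ are at most $\sigma(l,K)^2/2$. For $k>i$ we have $Z(l,k)=\Phi(k,i+1)Z(l,i+1)+Z(i+1,k)$. Hence

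$$Y(l,K)\le\max\{Y(l,i),Y(i+1,K)\}+\|Z(l,i+1)\|_\infty .$$

Induction on $K-l$ gives $\|Y(l,K)\|_{L^p}\le C\sigma(l,K)/(1-2^{1/p-1/2})$. Thus $Y_l=\sup_KY(l,K)$ tends to zero in $L^p$.

Now $x(kh)=\Phi(k,l)x(lh)+Z(l,k)$. The first term converges to a multiple of $\mathbf 1$, since its maximum is nonincreasing, its minimum is nondecreasing and its diameter tends to zero. So $x(kh)$ is almost surely bounded, and

$$\limsup_k\max_ix_i(kh)-\liminf_k\min_ix_i(kh)\le2Y_l$$

for all large $l$. The left side is therefore zero almost surely. □

## 3. Main Results

### 3.1. Topologies with a Dwell Time

For a fixed $h$ and an interval $I$ of sampling indices, put

$$\mu(I)=h\sum_{k\in I}a(k),\qquad \mu_e(I)=h\sum_{k\in I}a(k)\chi_e(kh).$$

Call $I$ *$c$-rooted* if the links with $\mu_e(I)\ge c$ contain a spanning tree. We begin with a sufficient condition for regularity. Its combinatorial step is standard [23].

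**Lemma 4.** *Assume (A1). Suppose that, for some $c,C>0$, there are infinitely many disjoint intervals $I$ with $\mu(I)\le C$, each containing $n-1$ disjoint $c$-rooted subintervals. Then $h$ is regular.*

*Proof.* Take such an $I$ beyond $k_1$, and let $\theta=e^{-2d_{\max}C}$. The diagonal entries of $A_k$ are at least $e^{-2d_{\max}ha(k)}$. So the product over any subinterval $I'\subset I$ has diagonal entries at least $\theta$. For a link $e=(j,i)$, the $(i,j)$ entry of this product is at least $\theta a_{\min}\mu_e(I')$. This follows by keeping the terms that contain exactly one off-diagonal factor.

The product over $I$ can thus be written as $P_1\cdots P_{2n-1}$, with stochastic factors whose diagonal entries are at least $\gamma=\theta\min\{1,ca_{\min}\}$. Moreover, $n-1$ of the factors have entries at least $\gamma$ along a spanning tree.

Let $S_r(i)$ be the set of columns in which row $i$ of $P_1\cdots P_r$ is at least $\gamma^r$, with $S_0(i)=\{i\}$. These sets increase with $r$. Suppose that $S_{r-1}(i)$ and $S_{r-1}(i')$ are disjoint and $P_r$ carries a spanning tree. The root lies outside one of the two sets, so a tree link enters that set, and the set grows strictly. After $n-1$ such factors, the two sets must intersect.

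Hence any two rows of the product over $I$ have entries at least $\gamma^{2n-1}$ in a common column. This product multiplies the diameter by at most $1-\gamma^{2n-1}$, and the other stochastic factors do not increase it. Lemma 3 completes the proof. □

We shall see that each pathological period imposes linear conditions on the Fourier coefficients of a link. Different periods may share many frequencies, and the following inequality accounts for this overlap. For a finite set $B\subset(0,\infty)$, let $\Gamma_B$ be the set of positive rational multiples of the numbers $1/h$, $h\in B$.

**Lemma 5.** *Let $s>1$, $\eta>0$ and $b:\Gamma_B\to\mathbb R$. Suppose that, for every $h\in B$ and every integer $r\ge1$, the series $\sum_{l\ge1}b(l/(rh))$ converges absolutely to $\eta$. Then*

$$\eta^2\sum_{h\in B}h^{-s}\le\zeta(s)^2\sum_{\xi\in\Gamma_B}\xi^sb(\xi)^2. \tag{3}$$

*Proof.* Divide $B$ into classes, putting two periods together when their ratio is rational. Different classes use disjoint parts of $\Gamma_B$, so it suffices to treat one class.

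Choose $\beta>0$ such that every $q_h=1/(\beta h)$ is an integer. Let $D$ be the set of all positive divisors of the numbers $q_h$. By hypothesis,

$$\sum_{l\ge1}b(lq\beta)=\eta\qquad(q\in D). \tag{4}$$

Let $J(d)=d^s\prod_{\ell\mid d}(1-\ell^{-s})$, where $\ell$ runs over primes. Then $\sum_{d\mid q}J(d)=q^s$ and $J(d)\ge d^s/\zeta(s)$. Put $G=\sum_{d\in D}J(d)$. Define real numbers $y_q$, $q\in D$, by the triangular system

$$\sum_{q\in D,\ d\mid q}y_q=1\qquad(d\in D),$$

and let $\Lambda(l)=\sum_{q\in D,\ q\mid l}q^sy_q$. Since $D$ is closed under taking divisors,

$$\sum_{q\in D}q^sy_q=\sum_{d\in D}J(d)\sum_{q\in D,\ d\mid q}y_q=G .$$

Summing over the multiples of $\operatorname{lcm}(q,q')$, we also get

$$\sum_{l\ge1}\frac{\Lambda(l)^2}{l^s}=\zeta(s)\sum_{q,q'\in D}y_qy_{q'}\gcd(q,q')^s=\zeta(s)\sum_{d\in D}J(d)\Big(\sum_{q\in D,\ d\mid q}y_q\Big)^2=\zeta(s)G .$$

Multiply (4) by $q^sy_q$ and sum over $q$. The Cauchy–Schwarz inequality gives

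$$\eta G=\sum_{l\ge1}\Lambda(l)b(l\beta)\le\big(\zeta(s)G\big)^{1/2}\Big(\sum_{l\ge1}l^sb(l\beta)^2\Big)^{1/2}.$$

Thus $\eta^2G\le\zeta(s)\sum_ll^sb(l\beta)^2$. Using $G\ge\sum_hq_h^s/\zeta(s)$ and multiplying by $\beta^s$ yields (3). □

An *averaging sequence* is a sequence of probability densities $\rho_j$ on $\mathbb R$, vanishing on $(-\infty,0)$, whose total variations $V_j$ tend to zero. For a link $e$, let $U_e$ be the set of times $t$ such that $e$ is present throughout $(t-\tau/4,t+\tau/4)$.

**Lemma 6.** *Let $\{\rho_j\}$ be an averaging sequence such that $\eta=\lim_j\int_{U_e}\rho_j$ exists. Let $B$ be a finite set of periods $h$ for which $\sum_k\rho_j(kh)\chi_e(kh)\to0$. Then, for $1<s\le2$,*

$$\eta\sum_{h\in B}\Big(\frac\tau h\Big)^s\le\frac{32}{\pi^2}\zeta(s)^2. \tag{5}$$

*Proof.* We may assume $\eta>0$. Since $\Gamma_B$ is countable, we can pass to a subsequence along which

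$$c(\xi)=\lim_j\int_{U_e}\rho_j(t)e^{2\pi i\xi t}\,dt$$

exists for all $\xi\in\Gamma_B$. For $\xi\ne0$, we have $|\int\rho_je^{2\pi i\xi t}dt|\le V_j/(2\pi|\xi|)\to0$. Distinct exponentials are therefore orthonormal in the limit. Bessel's inequality, applied to $1_{U_e}$ with the frequencies $\pm\xi$, gives

$$2\sum_{\xi\in\Gamma_B}|c(\xi)|^2\le\eta. \tag{6}$$

Let $\kappa(t)=(4/\tau)\max\{1-4|t|/\tau,0\}$. Its Fourier transform is

$$\hat\kappa(\xi)=\Big(\frac{\sin(\pi\tau\xi/4)}{\pi\tau\xi/4}\Big)^2 .$$

The convolution $f=1_{U_e}*\kappa$ satisfies $0\le f\le\chi_e$. Let $h'=rh$, with $h\in B$ and $r$ a positive integer. The samples of period $h'$ are among those of period $h$, so

$$h'\sum_{k\in\mathbb Z}\rho_j(kh')\int_{U_e}\kappa(kh'-t)\,dt=h'\sum_{k\in\mathbb Z}\rho_j(kh')f(kh')\longrightarrow0 .$$

Replace $\rho_j(kh')$ on the left by $\rho_j(t)$ inside the integral. The error is at most $(h'+\tau/2)V_j$, because the intervals $(kh'-\tau/4,kh'+\tau/4)$ split into $\lceil\tau/(2h')\rceil$ families of disjoint intervals. By Poisson summation,

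$$h'\sum_k\kappa(kh'-t)=\sum_{l\in\mathbb Z}\hat\kappa(l/h')e^{2\pi ilt/h'},$$

and this series converges absolutely. Passing to the limit, we obtain

$$0=\eta+2\sum_{l\ge1}\hat\kappa(l/h')\operatorname{Re}c(l/h').$$

So Lemma 5 applies to $b=-2\hat\kappa\operatorname{Re}c$. Since $(\tau\xi)^s\hat\kappa(\xi)^2\le(4/\pi)^s\le16/\pi^2$, (6) gives $\sum_\xi(\tau\xi)^sb(\xi)^2\le32\eta/\pi^2$. Substitution in (3) proves (5). □

**Theorem 7.** *Assume (A1) and (A3′), and let $a(k)$ be nonincreasing. Then, for $1<s\le2$,*

$$\sum_{h\in\mathcal H}\Big(\frac\tau h\Big)^s\le\frac{64}{\pi^2}\,\zeta(s)^2\,\frac{mT}{\tau}. \tag{7}$$

*In particular, for every $H\ge\tau$,*

$$\sum_{h\in\mathcal H}\frac1{h^2}\le\frac{18\,mT}{\tau^3},\qquad \#\big(\mathcal H\cap(0,H]\big)\le\frac{18\,mTH}{\tau^2}\Big(2+\ln\frac H\tau\Big)^2. \tag{8}$$

*Proof.* Let $B\subset\mathcal H$ be finite and nonempty, with $M$ elements and least element $h_0$. The step size $a(k)$ is used at different physical times for different periods. We first find time windows that serve all of $B$.

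*Step 1: common windows.* Extend the step size by $a(x)=a(\lfloor x\rfloor)$. Define $t_j$ by $\int_0^{t_j}a(t/h_0)\,dt=jh_0$, and put

$$\rho_j(t)=h_0^{-1}a(t/h_0)1_{[t_j,t_{j+1})}(t),\qquad I_j(h)=\{k:\ t_j\le kh<t_{j+1}\}.$$

By monotonicity, $V_j=2a(t_j/h_0)/h_0\to0$, so $\{\rho_j\}$ is an averaging sequence. For $h\in B$ we have $a(kh/h_0)\le a(k)$, whence

$$\sum_k\rho_j(kh)\chi_e(kh)\le\frac{\mu_e(I_j(h))}{hh_0}. \tag{9}$$

We also have

$$\sum_{kh<t_j}a(k)\le\sum_{k<t_j/h_0}a(k)\le j+a(0). \tag{10}$$

*Step 2: one position at which all periods fail.* Arrange the windows in consecutive groups of $N=nM$. By (10), infinitely many $r$ satisfy

$$\sum_{h\in B}\ \sum_{i=0}^{N-1}\ \sum_{k\in I_{rN+i}(h)}a(k)\le2MN .$$

Among these $r$, choose a subsequence along which $\mu_e(I_{rN+i}(h))$ and $\int_{U_e}\rho_{rN+i}$ converge for all links $e$, all $h\in B$ and all $0\le i<N$.

Call position $i$ *good for $h$* if the links for which the first limit is positive contain a spanning tree. By Lemma 4, a pathological period has at most $n-2$ good positions. Since $M(n-2)<N$, some position $i$ is good for no $h\in B$. From now on, $j=rN+i$ runs along the chosen subsequence. Put

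$$\eta_e=\lim_j\int_{U_e}\rho_j,\qquad B_e=\{h\in B:\ \mu_e(I_j(h))\to0\}.$$

By (9) and Lemma 6, every link satisfies

$$\eta_e\sum_{h\in B_e}(\tau/h)^s\le\frac{32}{\pi^2}\zeta(s)^2. \tag{11}$$

*Step 3: summation over links.* Fix $h\in B$. The set $C_h=\{e:h\in B_e\}$ meets every spanning tree formed from the $m$ links. By (A3′), the function $g=\sum_{e\in C_h}1_{U_e}$ therefore satisfies $\int_t^{t+T}g\ge\tau/2$ for all $t\ge0$. A shift by $u$ changes $\rho_j$ by at most $|u|V_j$ in $L^1$, so

$$\sum_{e\in C_h}\eta_e=\lim_j\int\rho_j(t)\,\frac1T\int_0^Tg(t+u)\,du\,dt\ge\frac\tau{2T}.$$

Together with (11), this gives

$$\frac\tau{2T}\sum_{h\in B}(\tau/h)^s\le\sum_e\eta_e\sum_{h\in B_e}(\tau/h)^s\le\frac{32m}{\pi^2}\zeta(s)^2 .$$

Since $B$ was arbitrary, (7) follows.

The first bound in (8) is the case $s=2$. For the second, take $s=1+1/(1+\ln(H/\tau))$. Then $(H/\tau)^{s-1}\le\exp(1)$ and $\zeta(s)\le2+\ln(H/\tau)$. Each $h\le H$ contributes at least $(\tau/H)^s$ to (7), and $64\exp(1)/\pi^2<18$. □

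The dependence on $m$, $T$ and $\tau$ in (7) cannot be improved.

**Theorem 8.** *For all $m\ge1$ and $T\ge8\tau$, there is a topology with $m$ links, with switches at least $\tau$ apart and satisfying (A3′), such that for every step size sequence*

$$\sum_{h\in\mathcal H}\Big(\frac\tau h\Big)^s\ge\frac{mT}{648\,\tau}\quad(1<s\le2),\qquad \#\big(\mathcal H\cap(0,H]\big)\ge\frac{mTH}{288\,\tau^2}\quad(H\ge T).$$

*Proof.* Take a star whose $m$ links point away from the center. Choose numbers $T_e\in[T/2,3T/4]$, one for each link, with pairwise irrational ratios. Let link $e$ be present exactly on those cells $[i\tau,(i+1)\tau)$ that lie in one of the intervals $(lT_e,lT_e+2\tau)$, $l\ge0$. Each of these intervals contains a cell, and $T_e+2\tau\le T$. Hence (A3′) holds.

Let $Q=\lfloor T/(4\tau)\rfloor$, so that $Q\ge T/(6\tau)$. Suppose that $h=rT_e/q$ with positive integers $r$ and $q\le Q$. Modulo $T_e$, every $kh$ is a multiple of $T_e/q\ge2\tau$. Link $e$ is thus never sampled. The state equal to $1$ at its leaf and $0$ elsewhere is a noise-free equilibrium, so $h$ is pathological. Different links give different periods.

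The periods with $r=1$ contribute, for each link, at least

$$(\tau/T)^s\sum_{q\le Q}q^s\ge\frac{T/\tau}{(s+1)6^{s+1}}\ge\frac T{648\,\tau}.$$

Next, $\sum_{\ell\text{ prime}}\ell^{-2}<1/2$, so $(0,1]$ contains at least $Q^2/4$ reduced fractions with denominator at most $Q$. Each link therefore gives at least $\lfloor H/T_e\rfloor Q^2/4\ge TH/(288\tau^2)$ pathological periods in $(0,H]$. □

**Remark 9.** The same proof applies to the undirected star, which has $2m$ links. Balancedness therefore does not improve the order of the bound. For the counting function, the upper and lower bounds differ by a factor of order $(2+\ln(H/\tau))^2$. We do not know whether this factor can be removed.

### 3.2. Balanced Topologies without a Dwell Time

We now replace (A3′) by (A3). The step size need not be monotone in the rest of this section. Recall that an $F_\sigma$ set is a countable union of closed sets.

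**Theorem 10.** *Assume (A1).*

*(i) Under (A3) and (A4), $\mathcal H$ is contained in an $F_\sigma$ set of measure zero.*

*(ii) Every $F_\sigma$ set $Z\subset(0,\infty)$ of measure zero is contained in $\mathcal H$ for some two-agent topology satisfying (A3) and (A4).*

*Proof.* (i) Let $S$ be a nonempty proper set of nodes. Let $E_S$ be the interior of the set of times at which some link joins $S$ and its complement, in either direction. By (A3), $|E_S\cap[t,t+T]|\ge\tau$ for all $t\ge0$. The function

$$F_S(h)=\sum_ka(k)1_{E_S}(kh)$$

is lower semicontinuous. Hence $Z_{S,M}=\{h\in[1/M,M]:F_S(h)\le M\}$ is compact for each integer $M\ge1$.

For a bounded interval $K\subset(0,\infty)$, we have $\int_K1_{E_S}(kh)\,dh=|E_S\cap kK|/k$, and so

$$\liminf_k\int_K1_{E_S}(kh)\,dh\ge\frac\tau T|K| .$$

Approximation in measure by finite unions of disjoint intervals extends this to $K=Z_{S,M}$. If $Z_{S,M}$ had positive measure, the integral of $F_S$ over it would be infinite, contradicting $F_S\le M$. The union of all $Z_{S,M}$ is therefore an $F_\sigma$ null set.

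Let $h$ lie outside this union, so that $F_S(h)=\infty$ for all $S$. Consider a noise-free solution started at an index $l\ge k_1$. The matrices $A_k$ are doubly stochastic. For each $r$, the sum of the $r$ largest states is thus nonincreasing and bounded, and the ordered states converge.

Suppose that their limits are not all equal. Then, for some $r$ and $\gamma>0$, the $r$th and $(r+1)$th largest states eventually differ by at least $\gamma$. The increments of the states tend to zero, so the set $S$ of the $r$ largest is eventually constant. By balancedness, the increment of $\sum_{i\in S}x_i$ at step $k$ equals

$$ha(k)\Big(\sum_{i\in S,\,j\notin S}a_{ij}x_j-\sum_{i\notin S,\,j\in S}a_{ij}x_j\Big),$$

and the two sums have equal total weight. The increment is therefore at most $-\gamma ha_{\min}a(k)1_{E_S}(kh)$. This contradicts boundedness, since $F_S(h)=\infty$. By Lemma 3, $h$ is regular.

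(ii) Write $Z$ as an increasing union of compact null sets $Z_j\subset(0,\infty)$, $j\ge0$. The set $[j,j+1]\cap\bigcup_{k\ge1}kZ_j$ is compact and null. Choose finitely many disjoint intervals $[u,u')\subset[j,j+1)$ that avoid it and have total length at least $1/2$. Let the undirected link be present exactly on these intervals, for all $j$.

Then (A3) holds with $T=2$ and $\tau=1/2$. For $h\in Z$, only finitely many samples see the link. After the last of them no agent moves, so $h$ is pathological. □

### 3.3. Unbalanced Topologies without a Dwell Time

Theorem 10 might suggest that almost every period is regular under (A3) alone. This is false.

**Theorem 11.** *For each step size sequence satisfying (A1), there is a three-agent topology with 0–1 weights that satisfies (A3) with $T=2$ and $\tau=1/36$, and for which $\mathcal H=(0,\infty)$.*

*Proof.* We use four graphs, with link sets

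$$\mathcal G_1=\{(1,2),(2,1)\},\quad \mathcal G_2=\{(1,2)\},\quad \mathcal G_3=\{(3,2)\},\quad \mathcal G_4=\{(2,3),(3,2)\}.$$

The graph will be selected by a function that oscillates rapidly in $t$ but varies slowly along every progression $\{kh\}$.

*Step 1: construction.* Choose integers $1=t_1<t_2<\cdots$ such that the sum of $a(k)$ over $rt_r\le k<t_{r+1}/r$ is at least $r^2$. Call $[t_r,t_{r+1})$ *stage $r$*. Then

$$h\sum_{k:\ t_r\le kh<t_{r+1}}a(k)\ge r\qquad\text{whenever }1/r\le h\le r. \tag{12}$$

For $j\ge0$, let $K_j=(16j+16)\,t_{16j+16}$. Starting from $\omega_{-1}=1$, choose a positive integer multiple $\omega_j$ of $3K_j\omega_{j-1}$ such that

$$\operatorname{dist}(\omega_j\ln k,\mathbb Z)\le1/200\qquad(1\le k\le K_j). \tag{13}$$

This is possible by Dirichlet's theorem on simultaneous approximation, applied to the numbers $3K_j\omega_{j-1}\ln k$. For $r=16j+i$ with $0\le i\le15$, and for $t>0$, define

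$$\psi_r(t)=2\Big(1-\frac i{16}\Big)\cos(2\pi\omega_j\ln t)+\frac{2i}{16}\cos(2\pi\omega_{j+1}\ln t).$$

From this definition and (13), for all $h>0$,

$$|\psi_{r+1}(h)-\psi_r(h)|\le\tfrac14,\qquad |\psi_r(kh)-\psi_r(h)|<\tfrac18\quad(1\le k\le rt_{r+1}). \tag{14}$$

During stage $r$, use $\mathcal G_1,\mathcal G_2,\mathcal G_3,\mathcal G_4$ when $\psi_r(t)$ lies in $[1,2]$, $[0,1]$, $[-1,0]$, $[-2,-1]$, respectively. Since $\psi_r$ is analytic and nonconstant, it takes the values $0,\pm1$ only finitely often in the stage. At those times, use the graph that makes the topology right-continuous. On $[0,1)$, use $\mathcal G_1$.

*Step 2: joint connectivity.* Let $[l,l+1)$ lie in stage $r=16j+i$, with $l$ an integer. The variable $v=\omega_j\ln t$ ranges over an interval of length at least $\omega_j/(l+1)\ge1$.

The ratio $\omega_{j+1}/\omega_j$ is a multiple of $3$. Hence both cosines in $\psi_r$ are at least $1/2$ on a subset of measure $1/9$ of each unit interval of $v$. This covers a fraction at least $1/18$ of the range of $v$. Since $dt/dv$ varies by a factor of at most $2$, we have $\psi_r\ge1$ on a subset of $[l,l+1)$ of measure at least $1/36$. The same holds for $\psi_r\le-1$.

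Every window $[t,t+2]$ contains such an interval with $l\ge1$, and $\mathcal G_1\cup\mathcal G_4$ is connected. This proves (A3).

*Step 3: failure of consensus.* Fix $h>0$. Choose an integer $R\ge\max\{3,h,1/h\}$ such that $ha(k)\le1/2$ whenever $kh\ge t_R$. Put $z_r=\psi_r(h)$. For $r\ge R$, every sample in stage $r$ has $1\le k\le rt_{r+1}$. By (14):

- if $z_r\ge1/8$, only $\mathcal G_1$ and $\mathcal G_2$ are sampled in stage $r$;
- if $\mathcal G_1$ is sampled in stage $r$, then $z_r>7/8$ and $z_{r-1}>5/8$.

The corresponding statements hold for $\mathcal G_4$ and $\mathcal G_3$ with signs reversed.

Start without noise at the first sample of stage $R$. Take $x=(1,1,0)^T$ if $z_R\ge0$, and $x=(1,0,0)^T$ otherwise. All states remain in $[0,1]$. If $|z_R|\ge1/8$, no agent moves in stage $R$. If $|z_R|<1/8$, neither $\mathcal G_1$ nor $\mathcal G_4$ is sampled in that stage. In both cases, $x_1$ and $x_3$ are unchanged during stage $R$.

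Suppose that $x_1$ moves in a stage $r>R$. Then $\mathcal G_1$ is sampled there, so stages $r-1$ and $r$ sample only $\mathcal G_1$ and $\mathcal G_2$. Each such step multiplies $x_1-x_2$ by a number in $[0,1-ha(k)]$. By (12), $|x_1-x_2|\le e^{-(r-1)}$ at the first sample of stage $r$. Throughout stage $r$, $x_1$ stays between the values that $x_1$ and $x_2$ had at that sample. It therefore moves by at most $e^{-(r-1)}$ in this stage.

Consequently, $x_1$ never departs from $1$ by more than $\sum_{r>R}e^{-(r-1)}<1/4$. By symmetry, $x_3$ never departs from $0$ by more than $1/4$. Thus $x_1-x_3\ge1/2$ at all times, and $h$ is pathological. □

**Remark 12.** For this topology, the unsampled system $\dot x=-L(t)x$ reaches consensus exponentially fast by [3]. If $\mathcal G_2$ and $\mathcal G_3$ are replaced by the empty graph, (A3) and (A4) hold, and Theorem 10 makes almost every period regular. Adding one-way links at the idle times thus changes the pathological set from a null set to the whole half-line.

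## 4. Examples

In both examples, two agents share an undirected link of weight one, present when the fractional part of $t$ lies in $[0.5,0.6)$. Then (A3′) holds with $\tau=0.1$ and $T=2$. Without noise, each sample that sees the link multiplies $x_1-x_2$ by $1-2ha(k)$. By Lemma 3, $h$ is regular exactly when $\sum_ka(k)\chi_e(kh)=\infty$.

**Example 13.** Let $a(k)=1/(k+1)$. Irrational periods are regular by equidistribution. A reduced fraction $h=r/q$ is regular exactly when $[0.5,0.6)$ contains a multiple of $1/q$. Hence $\mathcal H$ consists of the positive reduced fractions with denominator $1$, $3$ or $5$. This set is discrete, as Theorem 7 requires, and it has linear growth.

**Example 14.** Let $a(10^j)=1/j$ for $j\ge1$, and $a(k)=2^{-k}$ for all other $k$. Then (A1) holds. The sample with index $10^j$ sees the link exactly when the $(j+1)$th digit of $h$ after the decimal point is $5$. Every $h$ without the digit $5$ is therefore pathological, and $(0,1)$ contains uncountably many such periods. So monotonicity of the step size cannot be dropped from Theorem 7.

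## 5. Conclusion

A decreasing step size removes the stability restriction on the sampling period, but the sampler can still miss the links of a jointly connected topology. With a dwell time and nonincreasing step sizes, the pathological periods form a discrete set, and we have determined the largest possible order of $\sum h^{-2}$ over this set. Without a dwell time, balancedness confines them to an $F_\sigma$ null set. With neither property, every period can fail. It remains open whether the logarithmic factor in the counting bound (8) is necessary.
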